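\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{The Shortest Controllers for a Cascaded ODE-Wave Equation with Boundary Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers that reject boundary disturbances in ODE-wave cascades often contain several copies of the wave equation. We ask how much of a PDE they have to contain. The plant is a controllable and observable cascade with four interconnections and a string of unit travel time. The controllers start from rest and consist of ODEs and transport equations with Lipschitz boundary couplings. The \emph{length} of a controller is the total travel time of its transport equations; the recent controller of Mei and Tang has length $6$. We prove that the least length of a linear time-invariant controller giving exponential decay under all bounded matched disturbances is $1$. For each integer $T\ge5$, the least length of a controller, possibly nonlinear and time-varying, that brings the plant to rest at time $T$ is $2/(T-1)$. For a finite-dimensional controller, the worst-case norm of the state is never square summable, while the rate $t^{-1/2}$ is attained when there is no internal uncertainty. Like that of Mei and Tang, our controllers for the disturbed plant differentiate one measurement and contain an algebraic loop. The values $1$ and $2/(T-1)$ are also exact for the undisturbed plant when neither device is allowed.
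\end{abstract}

\section{Introduction}

When a machine is driven through a cable or a shaft, its model is an ordinary differential equation (ODE) in cascade with a wave equation. Krstic \cite{Krstic} stabilized such a cascade by backstepping. If only boundary values are measured, the usual design places a copy of the string in the controller, to serve as an observer; see \cite{FP} for a recent general treatment. For a string with sensor and actuator at opposite ends, a suitable time delay can replace the observer \cite{Udwadia,Feng}. Other stabilizing delays, constant or switching, are studied in \cite{WGK,GT}.

Unknown disturbances have led to larger controllers. Liu and Wang \cite{LW} treated a disturbed cascade by sliding modes and by a finite-dimensional extended state observer, using state feedback. The latter method needs a bound on the derivative of the disturbance. Feng and Guo \cite{FG} removed such bounds for a wave equation by means of an infinite-dimensional disturbance estimator. The controller of Zhou and Weiss \cite{ZW} for an unstable string consists of three wave equations and two transport equations. The abstract controller of Humaloja and Paunonen \cite{HP} has three infinite-dimensional blocks. Much effort has gone into reducing the number of measurements, but we know of no lower bound on the size of the PDE part of a controller. The classical obstruction of Gibson \cite{Gibson} concerns compact linear feedback, and does not apply when a boundary velocity is fed back.

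We study this question for the system of Mei and Tang \cite{MT}:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
\dot X(t)=AX(t)+B_1w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4w_t(1,t),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\
w_x(0,t)=0,\qquad w_x(1,t)=u(t)+F(t),\\
y(t)=\{w_t(0,t),\,w(1,t),\,CX(t)\}.
\end{array}\right.
\end{equation}
The state $\cX=(X,w,w_t)$ lies in $\mathbb H=\R^n\times H^1(0,1)\times L^2(0,1)$. The total disturbance $F=f(w,w_t)+d$ is the sum of an internal uncertainty and an external signal. Put $b_0=B_1+AB_2$ and $b_1=B_3+AB_4$. Our constructions use the following hypothesis from \cite{MT}; our lower bounds do not need it.
\begin{equation}\label{H}
(A,\;b_0+(\cosh A)b_1)\text{ is controllable and }(A,C)\text{ is observable.}
\end{equation}

We consider controllers that start from rest and are assembled from finitely many ODEs and transport equations by Lipschitz couplings, with integral terms allowed. They are defined in \eqref{ctrl} and \eqref{ctrlF}. The \emph{length} $\mu$ is the sum of the travel times of the transport equations, and ODE states are not counted. A wave equation on $(0,1)$ has length $2$, so the exponentially stabilizing controller of \cite{MT} has length $6$. Our results are the following.

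1) A linear time-invariant (LTI) controller giving exponential decay under all bounded disturbances has $\mu\ge1$. Length $1$, half that of the plant, suffices for every decay rate.

2) For an integer $T\ge5$, the least length with which the plant can be brought to rest at time $T$ is
\[
\mu=\frac{2}{T-1}.
\]
The lower bound holds for nonlinear time-varying controllers with arbitrary, possibly incommensurate, travel times. A linear time-varying controller attains it. Thus arbitrarily short controllers work once time invariance is given up.

3) No finite-dimensional controller of our class, even a nonlinear one, gives a uniform bound $O(t^{-\gamma})$ with $\gamma>1/2$ for small initial states and small bounded disturbances. For $f=0$, a linear controller with growing gains attains $\gamma=1/2$.

4) In 1)--3) the controller may differentiate $w(1,t)$ and contain an algebraic loop, as that of \cite{MT} does. If $F=0$ and these devices are excluded, the least lengths in 1) and 2) are the same.

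Section 2 treats the undisturbed system. Section 3 reduces the disturbed system to it and then deals with finite-dimensional controllers. Section 4 lists what is left open.

\section{Shortest controllers in absence of disturbance ($F(t)=0$)}

By d'Alembert's formula, $w(x,t)=\frac12[\psi(t-1+x)+\psi(t-1-x)]$, and $\psi\mapsto(w(\cdot,t),w_t(\cdot,t))$ is an isomorphism from $H^1(t-2,t)$ onto $H^1(0,1)\times L^2(0,1)$. With $\varphi=\dot\psi$,
\begin{equation}\label{traces}
w_t(0,t)=\varphi(t-1),\quad w_t(1,t)=\frac{\varphi(t)+\varphi(t-2)}2,\quad w_x(1,t)=\frac{\varphi(t)-\varphi(t-2)}2 .
\end{equation}
To prepare for Section 3, we fix $\varepsilon\in\{1,-1\}$ and replace the boundary condition at $x=1$ by
\begin{equation}\label{rec}
\varphi(t)=\varepsilon\varphi(t-2)+2v(t).
\end{equation}
We call the resulting cascade $\Sigma_\varepsilon$. Then $\Sigma_1$ is \eqref{plant} with $F=0$ and $u=v$, while $\Sigma_{-1}$ has the boundary condition $w_t(1,t)=v(t)$.

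A controller has a state $\zeta(t)$ of any finite dimension and $m\ge0$ \emph{lines}, that is, equations $\partial_t\xi_j+\partial_x\xi_j=0$ on $(0,\tau_j)$. Its length is $\mu=\tau_1+\dots+\tau_m$. Write $\eta_j(t)=\xi_j(0,t)$ for the inflows and $\eta_j^-(t)=\xi_j(\tau_j,t)=\eta_j(t-\tau_j)$ for the outflows. The controller equations are
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
(v(t),\eta(t),\dot\zeta(t))=\Phi\big(t,S(t),\eta^-(t),w_t(0,t)\big),\\[1mm]
S(t)=\Big(CX(t),\ w(1,t),\ \zeta(t),\ \sum_j\int_0^{\tau_j}k_j(x)\xi_j(x,t)\,dx\Big).
\end{array}\right.
\end{equation}
The $k_j$ are bounded vector functions. The map $\Phi$ is Borel and $\Phi(t,\cdot)$ is Lipschitz, its Lipschitz constant and $|\Phi(t,0)|$ being locally bounded in $t$. The initial state of the controller is zero, and $\zeta$ may be reset to zero at prescribed integer times. The controller is \emph{linear} if each $\Phi(t,\cdot)$ is linear. It is LTI if, moreover, $\Phi$ does not depend on $t$ and there are no resets.

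On a time interval of length $\min\{1,\tau_1,\dots,\tau_m\}$, the signals $\varphi(t-1)$, $\varphi(t-2)$ and $\eta^-(t)$ are known from the past. There $X$, $\psi$, $\zeta$ and the integrals in $S$ solve a Volterra equation with bounded kernel and Lipschitz nonlinearity. Hence the closed loop has a unique solution, with $\varphi,\eta\in L^2_{loc}$ and $\cX\in C([0,\infty);\mathbb H)$.

By the \emph{profile} $\phi$ we mean the initial state with $X(0)=0$, $\psi(-2)=0$ and $\varphi=\phi$ on $[-2,0)$. We mark its solution by a superscript $\phi$. Gronwall's inequality, applied on one interval after another, gives
\begin{equation}\label{lip}
\sup_{[0,T]}|S^\phi-S^0|\le M_T\|\phi\|_{L^1},\qquad
\|\varphi^\phi-\varphi^0\|_{L^\infty(-2,T)}\le M_T\|\phi\|_{L^\infty}.
\end{equation}
The first estimate says that a narrow pulse hardly affects $S$.

For the constructions we move the input into the ODE. The following transformation is Artstein's reduction \cite{Artstein}, and plays the role of the one in \cite{MT}:
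\begin{align*}
Y(t)={}&X(t)-B_2w(0,t)-B_4w(1,t)\\
&+\int_{t-1}^te^{A(t-1-s)}b_0\psi(s)\,ds+\frac12\int_{t-2}^te^{A(t-2-s)}b_1\psi(s)\,ds .
\end{align*}
Differentiation gives $\dot Y=AY+b\psi(t)$ with $b=e^{-A}(b_0+(\cosh A)b_1)$. Put $Z(t)=(Y(t),\psi(t))$ and $y_1(t)=(CX(t),w(1,t))$. Inserting $\psi(s)=\psi(t)-\int_s^t\varphi$, we obtain
\begin{equation}\label{Z}
\dot Z=\cA Z+\cB\varphi(t),\qquad y_1(t)=\cC Z(t)+\int_0^2\ell(s)\varphi(t-s)\,ds,
\end{equation}
where $\ell$ is bounded and
\[
\cA=\begin{pmatrix}A&b\\0&0\end{pmatrix},\qquad \cB=\begin{pmatrix}0\\1\end{pmatrix},\qquad \cC=\begin{pmatrix}C&*\\0&1\end{pmatrix}.
\]
The norm $\|\cX(t)\|$ is equivalent to $|Z(t)|+\|\varphi\|_{L^2(t-2,t)}$. Under \eqref{H}, the Hautus test shows that $(\cA,\cB)$ is controllable and $(\cA,\cC)$ is observable.

\begin{theorem}\label{LTI}
Consider $\Sigma_\varepsilon$ with an LTI controller \eqref{ctrl}, and the estimate
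\begin{equation}\label{exp}
\|\cX(t)\|\le Me^{-\omega t}\|\cX(0)\|,\qquad t\ge0 .
\end{equation}
(i) If there are $M,\omega>0$ such that \eqref{exp} holds for all bounded profiles, then $\mu\ge1$.\\
(ii) Assume \eqref{H}. For every $\omega>0$ there are an LTI controller of length $1$ and a constant $M$ such that \eqref{exp} holds for all $\cX(0)\in\mathbb H$.
\end{theorem}

\begin{proof}
(i) Up to linear terms in $S$, the controller reads
\[
v=c^T\eta^-+c_0\varphi(t-1),\qquad \eta=G\eta^-+g_0\varphi(t-1).
\]
Together with \eqref{rec}, we call these equations the principal system. Let $E(s)={\rm diag}(e^{-\tau_js})$. The transfer function from $\varphi(t-1)$ to $v$ is $P/Q$, where
\[
Q=\det(I-GE),\qquad P=\det\begin{pmatrix}I-GE&g_0\\-c^TE&c_0\end{pmatrix}.
\]
Each $e^{-\tau_js}$ occurs in one column only. Hence $P$ and $Q$ are real linear combinations of exponentials $e^{-\gamma s}$ with $0\le\gamma\le\mu$. Also $Q\to1$ as ${\rm Re}\,s\to\infty$.

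Let $\Gamma_+$ be the set of combinations of $1,\tau_1,\dots,\tau_m$ with nonnegative integer coefficients. For large ${\rm Re}\,s$, geometric series give an absolutely convergent expansion
\begin{equation}\label{W}
W(s):=\frac{\varepsilon}{e^s-\varepsilon e^{-s}-2P/Q}=\sum_{\gamma\in\Gamma_+,\ \gamma\ge1}a_\gamma e^{-\gamma s},\qquad a_\gamma\in\R,\quad a_1=\varepsilon .
\end{equation}
For the profile $\mathbf 1_{(-2,-2+h)}$ with $h<1$, the principal system has the solution $\varphi(t-1)=\sum a_\gamma\mathbf 1_{(\gamma,\gamma+h)}(t)$. By \eqref{lip}, $S=O(h)$ on $[0,T]$, so the true signal $w_t(0,t)$ differs from this one by $O(h)$, uniformly on $[0,T]$. On the other hand, \eqref{exp} gives $\int_0^\infty e^{\omega t}w_t(0,t)^2dt\le M'h$. Divide by $h$, let $h\to0$, and then let $T\to\infty$. The result is $\sum e^{\omega\gamma}a_\gamma^2\le M'$. The number of points of $\Gamma_+\cap[0,T]$ grows polynomially, so the Cauchy--Schwarz inequality gives $\sum|a_\gamma|<\infty$.

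The series \eqref{W} is therefore continuous on ${\rm Re}\,s\ge0$ and analytic inside, and the identity
\[
[(e^s-\varepsilon e^{-s})Q-2P]\,W=\varepsilon Q
\]
extends to the imaginary axis. Let $\Pi={\rm Re}$ if $\varepsilon=1$ and $\Pi={\rm Im}$ if $\varepsilon=-1$. On that axis, $\Pi(e^s-\varepsilon e^{-s})=0$ and $\Pi(\varepsilon\overline W)=\Pi W$. Multiplying the identity by $\overline{QW}$ and applying $\Pi$, we get
\begin{equation}\label{sign}
-2|W|^2U=|Q|^2V,\qquad U:=\Pi(P\overline Q),\quad V:=\Pi W .
\end{equation}
The zeros of $Q$ are isolated, so $UV\le0$ on the whole axis.

The frequencies of $U$ lie in $[-\mu,\mu]$, and those of $V$ lie outside $(-1,1)$. If $\mu<1$, then $UV$ has mean zero. Being almost periodic and nonpositive, it vanishes identically. Multiplying \eqref{sign} by $V$ now gives $V\equiv0$, which contradicts $a_1\ne0$.

(ii) Choose $K$ and $H$ so that the spectra of $\cA+\cB K$ and $\cA+H\cC$ lie in ${\rm Re}\,s<-\omega$. Take one line of length $1$ and put
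\begin{equation}\label{short}
\left\{\begin{array}{l}
\eta(t)=w_t(0,t),\qquad 2v=\nu-\varepsilon\eta^-,\qquad \nu=K\widehat Z,\\[1mm]
\dot{\widehat Z}=\cA\widehat Z+\cB\nu+H\big(\cC\widehat Z+\ell_N*\nu-y_1\big).
\end{array}\right.
\end{equation}
Here $\ell_N(s)=\sum_{k=1}^Nc_ke^{-(\omega+k)s}$, so the convolution $\ell_N*\nu$ is produced by $N$ stable scalar ODEs. Extend $\ell$ by zero. The substitution $x=e^{-s}$ and the density of polynomials in $L^1(0,1)$ show that $\rho=\int_0^\infty e^{\omega s}|\ell_N-\ell|\,ds$ can be made as small as we wish.

For $t>1$ we have $\eta^-(t)=\varphi(t-2)$, hence $\varphi=\nu$. By \eqref{Z}, the error $\widetilde Z=\widehat Z-Z$ satisfies
\[
\dot Z=(\cA+\cB K)Z+\cB K\widetilde Z+r_1,\qquad
\dot{\widetilde Z}=(\cA+H\cC)\widetilde Z+H(\ell_N-\ell)*\nu+r_2 ,
\]
where $r_1,r_2$ vanish for $t>3$ and have $L^1$ norms $O(\|\cX(0)\|)$. Let $J(t)=\sup_{s\le t}e^{\omega s}|(Z,\widetilde Z)(s)|$. Variation of constants gives $J(t)\le M_1\|\cX(0)\|+M_2\rho J(t)$, with $M_2$ independent of $\ell_N$. If $M_2\rho<1$, then $Z$, $\widehat Z$ and $\nu$ decay at the rate $\omega$, and \eqref{exp} follows.
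\end{proof}

\begin{remark}\rm
Cancelling the reflected wave by a delayed measurement is a known idea \cite{Udwadia,Feng}, and so is the finite-dimensional approximation of distributed delays \cite{KKT}. The main point of Theorem \ref{LTI} is that no network of shorter total length works, however many ODE states it has. The orthogonality of $U$ and $V$ is borrowed from the classical proof of the Sturm--Hurwitz theorem on functions with a spectral gap; see \cite{EN}.
\end{remark}

A time-varying controller can use the same line for different parts of the wave in turn. The next theorem says exactly how much length this saves.

\begin{theorem}\label{FT}
Consider $\Sigma_\varepsilon$ with a controller \eqref{ctrl}, and let $T\ge2$ be an integer.\\
(i) Suppose that, for some $\rho>0$, $w(\cdot,T)=w_t(\cdot,T)=0$ for all profiles with $\|\phi\|_{L^\infty}\le\rho$. Then $\mu\ge2/(T-1)$.\\
(ii) Assume \eqref{H} and $T\ge5$. There is a linear controller with two lines, each of length $1/(T-1)$, such that $\cX(t)=0$ for all $t\ge T$ and all $\cX(0)\in\mathbb H$.
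\end{theorem}

\begin{proof}
(i) Let $\Gamma$ be the additive group generated by $1,\tau_1,\dots,\tau_m$, and let $D$ be the finite set $\Gamma_+\cap[0,T+2]$. Suppose that functions $S$ on $[0,T)$ and $\phi$ on $[-2,0)$ are given, and put $\eta=0$ for $t<0$. Then \eqref{rec} and the equations for $v,\eta$ in \eqref{ctrl} form a recursion, denoted $\mathcal R(S,\phi)$, which defines $\varphi(t)$ and $\eta(t)$ at \emph{every} $t\in[0,T)$. These values are continuous functions of the finitely many values of $S$ and $\phi$ on $t-D$. The closed-loop solution with profile $\phi$ agrees almost everywhere with the solution of $\mathcal R(S^\phi,\phi)$.

\emph{Step 1: data with finite support.} Fix a finite nonempty set $\Lambda\subset\Gamma$. For $\theta\in\R$ and $a\in(-\rho,\rho)^\Lambda$, let $\phi_{\theta,a}$ be the restriction to $[-2,0)$ of $\sum_\lambda a_\lambda\mathbf 1_{\{\theta+\lambda\}}$. We claim that, for almost every $\theta$ and all $a$, the solution of $\mathcal R(S^0,\phi_{\theta,a})$ satisfies
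\begin{equation}\label{zero}
\varphi=0\quad\text{on }(\theta+\Gamma)\cap[T-2,T).
\end{equation}
Let $a$ be rational, and let $J$ be a half-open dyadic interval so short that the sets $J+\lambda$ are disjoint. Let $\phi_{J,a}$ be the restriction of $\sum_\lambda a_\lambda\mathbf 1_{J+\lambda}$. By hypothesis, the solution $\varphi$ of $\mathcal R(S^{\phi_{J,a}},\phi_{J,a})$ vanishes on $[T-2,T)$ outside a null set $N_{J,a}$.

Take $\theta$ outside the null set $\bigcup_{J,a}(N_{J,a}+\Gamma)$, and let $J$ shrink to $\theta$. Then $\phi_{J,a}\to\phi_{\theta,a}$ pointwise, and $S^{\phi_{J,a}}\to S^0$ by \eqref{lip}. Continuity gives \eqref{zero}, first for rational $a$ and then for all $a$.

\emph{Step 2: the lines record the initial wave.} Fix such a $\theta$, and restrict all signals of $\mathcal R(S^0,\phi_{\theta,a})$ to $\theta+\Gamma$. Call the values of the $\eta_j$ on $[k-\tau_j,k)$ the \emph{content at time $k$}. The content at time $0$ is zero. We show that the contents at times $1,\dots,T-1$ determine $\phi_{\theta,a}$.

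Suppose that $\varphi$ is known on $[k-1,k+1)$. This is so for $k=T-1$, by \eqref{zero}. Then the measurement $\varphi(t-1)$ is known for $t\in[k,k+1)$. Since $S^0$ does not depend on $a$, this measurement and the content at time $k$ determine $\eta$ and $v$ on $[k,k+1)$. Now $\varphi(t-2)=\varepsilon(\varphi(t)-2v(t))$ gives $\varphi$ on $[k-2,k-1)$. Descending to $k=0$, we recover $\phi_{\theta,a}$.

\emph{Step 3: counting dimensions.} The value $\eta_j(t)$ can depend on $a$ only if $t\in\theta+\Lambda+D$. Step 2 thus yields a continuous injection of an open cube of dimension $\#\big((\theta+\Lambda)\cap[-2,0)\big)$ into a Euclidean space of dimension
\[
\sum_{k=1}^{T-1}\sum_{j=1}^m\#\big((\theta+\Lambda+D)\cap[k-\tau_j,k)\big).
\]
By invariance of domain, the first dimension is at most the second. Integration over $\theta\in\R$ gives
\[
2\,\#\Lambda\le(T-1)\,\mu\;\#(\Lambda+D).
\]
The group $\Gamma$ is isomorphic to some $\mathbb Z^r$. If $\Lambda$ runs through larger and larger cubes of $\mathbb Z^r$, then $\#(\Lambda+D)/\#\Lambda\to1$. This proves (i).

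(ii) We first stop the wave. Put $N=T-1$ and $I_i=[(i-1)/N,i/N)$ for $1\le i\le N$. For $1\le k\le N$, let
\[
i_1(k)=\min\{k+1,N\},\qquad i_2(k)=\max\{k-1,1\}.
\]
Line $j$ records, $\eta_j(t)=w_t(0,t)$, when $t\in k-1+I_{i_j(k)}$ for some $k$. At other times it circulates, $\eta_j=\eta_j^-$. Since $i_j$ is nondecreasing, a recorded value survives $N$ passages through the line. Therefore
\[
\eta_j^-(t)=w_t(0,t-1)=\varphi(t-2)\qquad\text{for }t\in k+I_{i_j(k)}.
\]
Fix $\theta\in I_i$, write $\varphi_k=\varphi(k+\theta)$, and call the instant $k+\theta$ step $k$. At step $k$ the controller measures $\varphi_{k-1}$. There are two steps $k<k'\le N$ at which a line also supplies $\varphi(t-2)$. They are $(1,2)$ if $i=1$, $(i-1,i+1)$ if $1<i<N$, and $(N-1,N)$ if $i=N$.

If $k'=k+1$, set $2v=-\varepsilon\varphi(t-2)$ at both steps. If $k'=k+2$, give $2v$ the values
\[
\varphi_{k-1}-\varepsilon\varphi_{k-2},\qquad-\varepsilon\varphi_k,\qquad-\varepsilon\varphi_k
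\]
at the steps $k,k+1,k+2$; then $\varphi_k=\varphi_{k-1}$ and $\varphi_{k+1}=\varphi_{k+2}=0$. Set $v=0$ at all other steps. In both cases $\varphi_{k'-1}=\varphi_{k'}=0$. Hence the solution $\varphi^*$ of this scheme vanishes for $t\ge T-2$.

We now steer $Z$. Let $g(t)=\mathbf 1_{(2,3)}(t)\cB^Te^{-\cA^Tt}\lambda$, where the vector $\lambda$ will be known at time $2$. Feed the scheme with $w_t(0,t)-g(t-1)$ in place of $w_t(0,t)$, and add $g(t)-\varepsilon g(t-2)$ to $2v$. Then $\varphi=\varphi^*+g$. For $t\ge T-2\ge3$ we have $\varphi(t)=0$ and
\[
e^{-\cA t}Z(t)=Z(0)+\int_0^{T-2}e^{-\cA s}\cB\varphi^*(s)\,ds+\Big(\int_2^3e^{-\cA s}\cB\cB^Te^{-\cA^Ts}ds\Big)\lambda .
\]
The Gramian is invertible, and we choose $\lambda$ so that the right side vanishes. Then $\cX(t)=0$ for $t\ge T$.

It remains to compute $\lambda$ from $y|_{(0,2)}$. The signal $w_t(0,\cdot)$ gives $\varphi$ on $(-1,1)$. As $v=0$ on $(0,1)$, it also gives $\varphi$ on $(-2,-1)$, and hence all of $\varphi^*$. By \eqref{Z}, $y_1$ then gives $\cC e^{\cA t}Z(0)$ on $(0,2)$, and the observability Gramian gives $Z(0)$. These operations are linear and bounded in $L^1$. So $\lambda=\int_0^2R(t)y(t)\,dt$ for a bounded matrix function $R$, and $\lambda$ is produced by the ODE $\dot\zeta=\mathbf 1_{(0,2)}Ry$.
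\end{proof}

\begin{remark}\rm
Step 2 shows that the string erases no information by itself: whatever leaves it must stay in the controller for one unit of time. Counting dimensions along large cubes of a group, as in Step 3, is the idea behind mean dimension \cite{Gromov,LWeiss}.
\end{remark}

\section{Shortest controllers in presence of disturbance ($F(t)\ne0$)}

We now let the controller differentiate $w(1,t)$ and use its own output. Put $e(t)=w_t(1,t)-u(t)$. By \eqref{traces}, the boundary condition of \eqref{plant} becomes
\begin{equation}\label{recF}
e(t)=\varphi(t-2)+F(t),\qquad \varphi(t)=-\varphi(t-2)+2\big(u(t)+e(t)\big).
\end{equation}
Thus $e(t)$ is the part of $w_t(1,t)$ that does not depend on the present control. The controllers of this section are
\begin{equation}\label{ctrlF}
(u(t),\eta(t),\dot\zeta(t))=\Phi\big(t,S(t),\eta^-(t),w_t(0,t),e(t)\big),
\end{equation}
with the same conventions as in \eqref{ctrl}. For $f=0$ and $d\in L^\infty(0,\infty)$, the closed loop is again solved interval by interval.

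This class contains the damper $u=-kw_t(1,t)$, $k>0$, for which $u=-ke/(1+k)$. It contains the relay $u\in-k\,{\rm Sign}\,w_t(1,t)$, for which $-u$ is $e$ truncated to $[-k,k]$.

It also contains the controller of \cite{MT}. Each of the three wave equations of that controller, for the observer $\widehat w$ and the estimator $(z,p)$, amounts to two lines of length $1$, carrying the Riemann invariants, and one displacement. Its conditions $z_x(1,t)=u+\cdots$ and $p(1,t)=z(1,t)-w(1,t)$ give $p_x(1,t)=-e+\cdots$. Its control law then reads $u=-e+\cdots$. The dots stand for linear terms in $S$ and $\eta^-$.

If $F=0$, the damper with $k=1$ absorbs all waves without any line. An unknown disturbance removes this advantage, because it can hide the incoming wave.

\begin{theorem}\label{main}
Consider \eqref{plant} with a controller \eqref{ctrlF}.\\
(i) Let $f=0$ and let the controller be LTI. Suppose that $\cX(t)$ decays exponentially for all $\cX(0)\in\mathbb H$ and $d\in L^\infty(0,\infty)$, with constants that may depend on these data. Then $\mu\ge1$.\\
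(ii) Let $f=0$, $\delta>0$, and let $T\ge2$ be an integer. If $\cX(T)=0$ whenever $\|\cX(0)\|\le\delta$ and $\|d\|_{L^\infty}\le\delta$, then $\mu\ge2/(T-1)$.\\
(iii) Assume \eqref{H}. For every $\omega>0$, an LTI controller of length $1$ gives \eqref{exp}. For every integer $T\ge5$, a linear controller of length $2/(T-1)$ gives $\cX(t)=0$ for $t\ge T$. In both cases the solution exists, is unique and satisfies the conclusion for all $\cX(0)\in\mathbb H$, all continuous $f$ and all $d\in L^2_{loc}$.
\end{theorem}

\begin{proof}
Let $f=0$. Denote by $\varphi^0$ and $e^0(t)=\varphi^0(t-2)$ the signals for $\cX(0)=0$ and $d=0$; they are locally bounded. Then
\[
\widetilde\Phi(t,\cdot)=\Phi(t,\cdot,e^0(t))+(e^0(t),0,0)
\]
is a controller of the form \eqref{ctrl} with the same length. Let $\varphi^\phi$ solve $\Sigma_{-1}$ with this controller and a bounded profile $\phi$. For $\phi=0$ this solution is $\varphi^0$. By \eqref{recF}, on any interval $[0,T]$ the function $\varphi^\phi$ is also the solution of \eqref{plant}, \eqref{ctrlF} for the bounded disturbance
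\begin{equation}\label{mask}
d(t)=\big(\varphi^0(t-2)-\varphi^\phi(t-2)\big)\mathbf 1_{(0,T)}(t).
\end{equation}

(i) For $N=1,2,\dots$, the set of pairs $(\cX(0),d)$ with $\|\cX(t)\|\le Ne^{-t/N}$ for all $t$ is closed, convex and symmetric. These sets cover $\mathbb H\times L^\infty$. By Baire's theorem, there are $M,\omega>0$ such that
\[
\|\cX(t)\|\le Me^{-\omega t}(\|\cX(0)\|+\|d\|_{L^\infty}).
\]
If $\cX(0)=0$, delaying $d$ by $s$ delays the solution by $s$. Hence $\|\cX(t)\|\le Me^{-\omega(t+s)}\|d\|_{L^\infty}$ for all $s>0$, and $\cX\equiv0$. By linearity, $\cX$ never depends on $d$, so \eqref{exp} holds for every bounded $d$. Here $e^0=0$, and $\widetilde\Phi$ is LTI. By \eqref{mask}, Theorem \ref{LTI}(i) applies to it.

(ii) By \eqref{lip}, the disturbance \eqref{mask} and the initial state have norm at most $\delta$ when $\|\phi\|_{L^\infty}$ is small. So Theorem \ref{FT}(i) applies to $\widetilde\Phi$.

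(iii) Take $v$ from Theorem \ref{LTI}(ii) or \ref{FT}(ii) with $\varepsilon=-1$, and put $u=v-e$. By \eqref{recF}, the state of any solution solves $\Sigma_{-1}$ with that controller. Conversely, the solution of $\Sigma_{-1}$ solves the closed loop with $u=w_x(1,\cdot)-f(w,w_t)-d\in L^2_{loc}$.
\end{proof}

\begin{remark}\rm
Theorem \ref{main} replaces the three wave equations of \cite{MT} by the single transport equation in \eqref{short}, with the same measurements and an arbitrary decay rate. The term $-e$, present in both controllers, is an algebraic loop of unit gain. In ours it enforces $w_t(1,t)=v(t)$, like an ideal velocity servo. This idealization cannot be avoided in the LTI case: the proof of (i) shows that $\varphi$ must be independent of $d$, and by \eqref{recF} this forces the coefficient of $e$ in $u$ to be $-1$.
\end{remark}

We have seen that arbitrarily small positive lengths allow settling in finite time. At length zero the behavior is quite different.

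\begin{theorem}\label{FD}
Consider \eqref{plant} with $f=0$ and a controller \eqref{ctrlF} without lines.\\
(i) For every $\delta>0$, the worst-case norm
\[
\beta(t)=\sup\{\|\cX(t)\|:\ \|\cX(0)\|\le\delta,\ \|d\|_{L^\infty}\le\delta\}
\]
satisfies $\sum_{k=0}^\infty\beta(k)^2=\infty$.\\
(ii) Assume \eqref{H}. There is a linear time-varying controller without lines, with resets and with gains of order $(1+t)^{1/2}$, such that
\[
\|\cX(t)\|\le M(1+t)^{-1/2}\big(\|\cX(0)\|+\|d\|_{L^\infty}\big),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
(i) Let $[a]=2\delta\lfloor a/(2\delta)+1/2\rfloor$, a point of $2\delta\mathbb Z$ nearest to $a$. Interval by interval, define
\[
d(t)=[\varphi(t-2)]-\varphi(t-2).
\]
Then $|d|\le\delta$ and $e(t)=[\varphi(t-2)]$. For $\theta\in(0,1)$, put $p_k(\theta)=(\varphi(k-2+\theta),\varphi(k-1+\theta))$. Let $\Phi_u$ be the first component of $\Phi$. By \eqref{recF},
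\begin{equation}\label{map}
\left\{\begin{array}{l}
p_{k+1}=G(k+\theta,S(k+\theta),p_k),\\[1mm]
G(t,S,(a,b))=\big(b,\,-a+2[a]+2\Phi_u(t,S,b,[a])\big).
\end{array}\right.
\end{equation}
On each strip where $[a]$ is constant, $G(t,S,\cdot)$ agrees with an area-preserving homeomorphism of $\R^2$.

Let $R$ be a small closed square centered at $0$, with normalized area $dp$. Let $\pi:\R\to R$ be a $1$-periodic Borel map carrying Lebesgue measure on $(0,1)$ to $dp$. For $N=1,2,\dots$, use the profile with $p_0(\theta)=\pi(N\theta)$. If $R$ is small enough, these initial states have norm at most $\delta$. So $\int_0^1|p_k|^2d\theta\le c\beta(k)^2$, with $c$ independent of $k$ and $N$.

On bounded time intervals, $\varphi$, $\dot X$ and $\dot\zeta$ are bounded uniformly in $N$. The signals $S_N$ are therefore uniformly bounded and uniformly Lipschitz on each interval $(k,k+1)$. Along a subsequence, they converge there to a function $S$. Let $P_k(\theta,p)$ be the orbit of $p\in R$ under \eqref{map} with this limit $S$. We claim that
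\begin{equation}\label{avg}
\int_0^1\!\!\int_R|P_k(\theta,p)|^2\,dp\,d\theta\le c\beta(k)^2 .
\end{equation}
Regard an orbit $p_j=(a_j,b_j)$, $j\le k$, as a function of $\theta$, $p_0$ and the values $S(\theta),\dots,S(k-1+\theta)$. For $L>0$, consider
\[
\Psi_L=|p_k|^2\prod_{j<k}\min\{1,\ L\,{\rm dist}(a_j,\delta+2\delta\mathbb Z)\}.
\]
This function is Borel in $\theta$ and bounded on bounded sets. It is continuous in the other variables, since at the first index $j$ for which $a_j$ is a jump of $[\,\cdot\,]$, the $j$th factor is continuous and zero.

By dominated convergence, replacing $S_N$ by $S$ changes $\int_0^1\Psi_L(\theta,\pi(N\theta),S_N)\,d\theta$ by $o(1)$. By periodic averaging, which is valid for integrands in $L^1(0,1;C(R))$, this integral tends to $\int_0^1\int_R\Psi_L(\theta,p,S)\,dp\,d\theta$. The limit is thus at most $c\beta(k)^2$. Preimages of null sets under $G(t,S,\cdot)$ are null, so almost every orbit avoids the jumps. Letting $L\to\infty$ proves \eqref{avg}.

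Suppose that $\sum\beta(k)^2<\infty$. Then there is a $\theta$ with $\sum_k\int_R|P_k(\theta,p)|^2dp<\infty$. For almost every $p$ the orbit tends to $0$, so its sequence $([a_k])_{k\ge0}$ is eventually zero. There are only countably many such sequences. One of them is therefore shared by all points of a set $R_0$ of positive area. The sets $P_k(\theta,R_0)$ all have the area of $R_0$, and $P_k(\theta,\cdot)$ preserves area on $R_0$. Among sets of given area, the disc centered at $0$ has the least second moment. Hence $\int_{R_0}|P_k(\theta,p)|^2dp$ is bounded below by a positive constant, a contradiction.

(ii) By linearity we may assume $\|\cX(0)\|+\|d\|_{L^\infty}\le1$. We use two kinds of steps, whose effects follow from \eqref{recF}:
\[
\begin{array}{lll}
\text{reflecting, with gain }\kappa:& u=-e+\frac\kappa2w_t(0,t),&\varphi(t)=\kappa\varphi(t-1)-\varphi(t-2);\\[1mm]
\text{absorbing}:& u=-e/2,&\varphi(t)=d(t).
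\end{array}
\]
We absorb on $(0,2)$, so that $|\varphi|\le1$ there.

Fix $\theta$, and suppose that two consecutive terms $x_0,x_1$ of the sequence $\varphi(k+\theta)$ are bounded by $r\le1$. Three reflecting steps with gains $\kappa,1/\kappa,\kappa$ produce
\[
x_2=\kappa x_1-x_0,\qquad x_3=-x_0/\kappa,\qquad x_4=-\kappa x_1 .
\]
Apply them with $\kappa=r/4$, so that $|x_3|\le4$ and $|x_4|\le r^2/4$. Absorb once, so that $|x_5|\le1$. Then apply the three reflecting steps with $\kappa=r/2$. They end with $x_7=-2x_4/r$ and $x_8=-rx_5/2$, both bounded by $r/2$. This cycle of seven steps halves the bound, and no term in it exceeds $4$ in modulus. Reflecting steps with gain $0$ preserve the bound.

In stage $j=0,1,2,\dots$, take $r=2^{-j}$ and split $(0,1)$ into $4^j$ equal cells. Run the cycle for $\theta$ in one cell after another, and use gain $0$ for all other $\theta$. The stage lasts $7\cdot4^j$ units of time and ends before $t=12\cdot4^j$. During it, $\int_k^{k+1}\varphi^2\le17\cdot4^{-j}$, and the gains are at most $4\cdot2^j$. The solution $\varphi^*$ of this scheme therefore satisfies
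\begin{equation}\label{slow}
\|\varphi^*\|_{L^2(t-2,t)}\le M(1+t)^{-1/2}.
\end{equation}

To control $Z$, we again arrange that $\varphi=\varphi^*+g$. Feed the scheme with $w_t(0,t)-g(t-1)$ and $e(t)-g(t-2)$, and add $g(t)-g(t-2)$ to $2u$. Let $t_i=4i$. We take $g(t)=\cB^Te^{\cA^T(t_i-t)}\lambda_i$ on $(t_i+1,t_i+2)$, and $g=0$ elsewhere. Put $\rho_i=\|\varphi^*\|_{L^2(t_i-2,t_{i+1})}$. Since $g=0$ on $(t_i-2,t_i+1)$, \eqref{Z} gives
\[
y_1(t)=\cC e^{\cA(t-t_i)}Z(t_i)+O(\rho_i),\qquad t_i<t<t_i+1 .
\]
Using the observability Gramian, an integrator that is reset at $t_i$ produces $\widehat Z_i=Z(t_i)+O(\rho_i)$ at time $t_i+1$. It holds this value until $t_{i+1}$, which is long enough to generate $g(t)$, $g(t-1)$ and $g(t-2)$. Using the controllability Gramian, choose $\lambda_i$ so that $\int_{t_i+1}^{t_i+2}e^{\cA(t_i-s)}\cB g(s)\,ds=-\widehat Z_i$.

Then $Z(t_{i+1})=O(\rho_i)$, and both $Z$ and $g$ are $O(|Z(t_i)|+\rho_i)$ on $(t_i,t_{i+1})$. All constants are independent of $i$. Together with \eqref{slow}, this proves (ii).
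\end{proof}

\begin{remark}\rm
Infinite-dimensional estimators were introduced in \cite{FG,ZW,MT} as a design method. Theorem \ref{FD}(i) shows that, within the class \eqref{ctrlF}, an infinite-dimensional part is necessary for uniform exponential rejection of bounded disturbances. It does not conflict with \cite{LW}, where the whole state is fed back. The disturbances used in the proof are bounded but not smooth.
\end{remark}

\section{Concluding remarks}

For the cascade \eqref{plant} under \eqref{H}, and for the controllers \eqref{ctrlF}, we have determined how much of a PDE is needed to reject bounded matched disturbances. Exponential decay by an LTI controller takes length $1$. Settling at an integer time $T\ge5$ takes length $2/(T-1)$, and nonlinearity does not lower this value. At length zero and for $f=0$, the best uniform decay exponent is $1/2$.

For a noninteger settling time $T>5$, our results only place the infimum of the lengths between $2/(\lceil T\rceil-1)$ and $2/(\lfloor T\rfloor-1)$. For $T=3$ and $T=4$ we have proved only the lower bound. Controllers whose PDEs are coupled inside the domain, and robustness to noise or to errors in the travel time, are not covered.

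\end{document}
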